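# Minimax Gap-Dependent Regret for Linear Markov Decision Processes with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the gap-dependent regret of episodic linear Markov decision processes (MDPs) in which an adaptive adversary corrupts the observed rewards, with a known total budget $C$ for each step. Let $d$ be the feature dimension, $H$ the horizon and $\Delta=\min\{1,\mathrm{gap}_{\min}\}$. With probability $1-\delta$, our algorithm, multi-level weighted least-squares value iteration (MW-LSVI), has regret

$$\widetilde O\Big(\frac{dH^3\big(d+\log(1/\delta)\big)}{\Delta}+CdH\Big)$$

over any number $K$ of episodes. Here $\widetilde O$ hides only powers of $\log(2dH/\Delta)$, and there is no lower-order term. Its expected regret is $\widetilde O(dH^3(d+\log K)/\Delta+CdH)$, and we prove a matching lower bound for all algorithms. These bounds use an inefficient planner. A polynomial-time version attains them up to an additive $\widetilde O(d^3H^4\log K)$.

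## 1 Introduction

Linear MDPs (Jin et al. 2020) are a basic model of reinforcement learning (RL) with large state spaces. For large $K$, their worst-case regret is $d\sqrt{H^3K}$ up to logarithms (Zhou, Gu, and Szepesvári 2021; He et al. 2023; Agarwal, Jin, and Zhang 2023). Much smaller regret is possible when every suboptimal action loses at least $\mathrm{gap}_{\min}$. He, Zhou, and Gu (2021a) obtained regret logarithmic in $K$, and Zhang et al. (2024) obtained a high-probability bound independent of $K$. Zhao et al. (2025) improved the dependence on $d$ and $H$ while allowing corrupted rewards. Their bound grows as $\log^2K$, and they asked whether $\log K$ is attainable.

The optimal rate has remained open even without corruption. The closest work is by Zhang, Zheng, and Xue (2026), who reach $d^2H^3/\mathrm{gap}_{\min}$ for known rewards, with a factor $\log^3K$ and an additive term of order $d^6H^5$. Their general lower bound is $\Omega(dH^3\log K/\mathrm{gap}_{\min})$. They prove a lower bound quadratic in $d$ only for a class of optimistic algorithms.

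We show that the correct numerator is $dH^3(d+\log K)$. Thus $d^2$ is necessary for every algorithm, but it does not multiply $\log K$. Corruption costs $CdH$, which is a factor $H$ below the bound of Zhao et al. (2025) and does not grow with $K$. The table takes $\mathrm{gap}_{\min}\le1$ and omits iterated logarithms and powers of $\log(2dH/\Delta)$.

| Result | Gap term | Corruption term | Other terms |
|---|---|---|---|
| Zhang et al. (2024) | $d^3H^5\log(1/\delta)/\Delta$ | not covered | none |
| Zhao et al. (2025) | $d^2H^4\log^2(K/\delta)/\Delta$ | $CdH^2\sqrt{\log(K/\delta)}$ | $d^4H^9+d^{7.5}H^6\log(K/\delta)+\cdots$ |
| Zhang, Zheng, and Xue (2026), expected | $d^2H^3\log^3K/\Delta$ | not covered | $d^6H^5\log^3K$ |
| **Theorem 4.1(i)** | $dH^3(d+\log(1/\delta))/\Delta$ | $CdH$ | none |
| **Theorem 4.1(ii)**, polynomial time | $dH^3(d+\log(1/\delta))/\Delta$ | $CdH$ | $d^3H^4\log K$ |
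| **Theorem 4.2**, lower bound, expected | $dH^3(d+\log K)/\Delta$ | $CdH$ | |

### 1.1 Additional Related Works

**RL with Function Approximation.** Variance-weighted regression for RL comes from Zhou, Gu, and Szepesvári (2021). Our first planner uses the global confidence sets of Zanette et al. (2020). Our second uses the monotone, rarely updated value estimates of He et al. (2023). Keeping only uncertain samples was used for constant regret in bandits by Zhang et al. (2023), and multi-level data sets appear in He, Zhou, and Gu (2021b) and Zhang et al. (2024).

**Reward Corruptions in RL.** Corrupted episodic RL is studied by Lykouris et al. (2021), Wei, Dann, and Zimmert (2022) and Ye et al. (2023), among others. Like Zhao et al. (2025), we control corruption through the uncertainty weighting of He et al. (2022). A similar weighting controls the range term of Bernstein's inequality in Zhou and Gu (2022).

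## 2 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, mean rewards $r_h:\mathcal S\times\mathcal A\to[-1,1]$ and transition kernels $\mathbb P_h$. In episode $k$, the learner chooses a Markov policy $\pi_k$ and follows it from a state $s_{k,1}$, which may depend arbitrarily on the past. This produces a trajectory $(s_{k,h},a_{k,h})_{h\le H}$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual and vanish at step $H+1$. The regret is

$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}).$$

**Definition 2.1.** Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Let $\mathrm{gap}_{\min}$ be the infimum of its positive values, assumed to be positive. Set

$$\Delta=\min\{1,\mathrm{gap}_{\min}\},\qquad \iota=\log(2dH/\Delta).$$

The learner does not know $\Delta$, and optimal actions need not be unique.

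**Linear Markov Decision Process.** We use the standard normalization.

**Definition 2.2.** The MDP is linear if $r_h=\langle\phi,\theta_h\rangle$ and $\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. We require $\|\phi\|_2\le1$, $\|\theta_h\|_2\le1$, and $\|\int g\,d\mu_h\|_2\le\sqrt d\,\|g\|_\infty$ for all bounded measurable $g$.

**Corruptions over Reward Functions.** The learner observes

$$\tilde r_{k,h}=r_h(s_{k,h},a_{k,h})+\eta_{k,h}+c_{k,h}.$$

The noise $\eta_{k,h}$ is 1-sub-Gaussian given the history through $a_{k,h}$. The adversary chooses $c_{k,h}$ after seeing the action and the noise, subject to $\max_h\sum_k|c_{k,h}|\le C$. As in the main theorem of Zhao et al. (2025), $C$ is known.

**Additional Notations.** The functions $\mathbb P_hg$ and $\mathbb V_hg$ give the mean and variance of $g(s')$ for $s'\sim\mathbb P_h(\cdot\mid s,a)$. We write $[x]_H$ for clipping to $[-H,H]$, $\phi_{k,h}$ for $\phi(s_{k,h},a_{k,h})$, and $\lesssim$ for inequality up to an absolute constant. For $\|V\|_\infty\le H$, let $w_h(V)=\theta_h+\int V d\mu_h$. Then

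$$r_h+\mathbb P_hV=\langle\phi,w_h(V)\rangle,\qquad\|w_h(V)\|_2\le2\sqrt dH.$$

Let $\mathcal B$ be the Euclidean ball of radius $3\sqrt dH$ about the origin.

## 3 Algorithm

MW-LSVI combines a family of regressions (Section 3.1) with a planner (Section 3.2). Before episode $k$, the planner supplies optimistic estimates $\hat Q_{k,h}$ and sets $\mathcal V_{k,h}$ of candidate value functions, with $\mathcal V_{k,H+1}=\{0\}$.

### 3.1 Parameter Learning

**Multi-level Weighted Regression.** Let $c_0\ge1$ be a sufficiently large absolute constant and let $\lambda=1/(256dH^2)$. For each level $\ell=1,2,\dots$ up to $L$, set

$$\alpha_\ell=(2dH)^{-2^\ell},\qquad\iota_\ell=\log(1/\alpha_\ell),\qquad\beta_\ell=c_0\big(d\iota_\ell+\log(1/\delta)\big).$$

The remaining parameters depend on the planner.

- Planner I uses $L=\infty$ and $D_\ell=\beta_\ell$.
- Planner II uses the least $L$ with $\alpha_L\le1/(12HK)$, and $D_\ell=\beta_\ell+c_0d^2H\iota_L\iota_\ell$.

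At step $h$, level $\ell$ keeps a set $I^\ell_{k,h}\subseteq[k-1]$ of accepted episodes, with weights $\omega^\ell_{i,h}$. With all sums over $i\in I_{k,h}^\ell$, define

$$\Sigma^\ell_{k,h}=\lambda I+\sum_i\omega^\ell_{i,h}\phi_{i,h}\phi_{i,h}^\top,\qquad b^\ell_{k,h}(s,a)=\|\phi(s,a)\|_{(\Sigma^\ell_{k,h})^{-1}},$$

$$\hat w^\ell_{k,h}(V)=(\Sigma^\ell_{k,h})^{-1}\sum_i\omega^\ell_{i,h}\phi_{i,h}\big(\tilde r_{i,h}+V(s_{i,h+1})\big),$$

$$\hat{\mathbb P}^\ell_{k,h}g=\phi^\top(\Sigma^\ell_{k,h})^{-1}\sum_i\omega^\ell_{i,h}\phi_{i,h}\,g(s_{i,h+1}).$$

We combine the levels by intersecting their ellipsoids:

$$\mathcal C_{k,h}(V)=\big\{w\in\mathcal B:\ \|w-\hat w^\ell_{k,h}(V)\|_{\Sigma^\ell_{k,h}}\le1\text{ for every level }\ell\big\}.$$

**Construction of Variance Estimates.** Suppress the indices $(k,h,\ell)$ and define the following functions of $(s,a)$:

$$\hat v=\max\Big\{0,\sup_{V\in\mathcal V_{k,h+1}}\big(\hat{\mathbb P}V^2-[\hat{\mathbb P}V]_H^2\big)\Big\},\qquad\hat u=\sup_{V,V'\in\mathcal V_{k,h+1}}\hat{\mathbb P}(V-V')^2\ \ge0,$$

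$$\sigma^2=2^{16}\big[\beta_\ell(1+\hat v)+D_\ell(\hat u+Hb)\big]+8Cb.\tag{1}$$

### 3.2 Value Function Planning

**Planner I: Global Planning.** For $\mathbf w=(w_h)_h\in\mathcal B^H$, let $Q_h^{\mathbf w}=[\langle\phi,w_h\rangle]_H$, $V_h^{\mathbf w}=\max_aQ_h^{\mathbf w}(\cdot,a)$ and $V^{\mathbf w}_{H+1}=0$. Start from $\mathcal W_0=\mathcal B^H$ and set

$$\mathcal W_k=\{\mathbf w\in\mathcal W_{k-1}:\ w_h\in\mathcal C_{k,h}(V^{\mathbf w}_{h+1})\text{ for all }h\}.$$

If this compact set is empty, keep $\mathcal W_{k-1}$. Output $\hat Q_{k,h}=\max_{\mathbf w\in\mathcal W_k}Q_h^{\mathbf w}$ and $\mathcal V_{k,h}=\{V_h^{\mathbf w}:\mathbf w\in\mathcal W_k\}$. Let $\hat V_{k,h}$ and $\check V_{k,h}$ be the pointwise maximum and minimum of $\mathcal V_{k,h}$.

**Planner II: Rank-one Rare Updating.** This planner stores matrices $\Gamma_h^\ell$, initially $\lambda I$, and functions $\hat Q_h,\check Q_h$, initially $H$ and $-H$.

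At the start of episode $k$, consider each pair $\Gamma=\Gamma_h^\ell$, $\Sigma=\Sigma_{k,h}^\ell$. While some $x$ with $\|x\|_\Gamma=1$ satisfies $\Sigma x=\kappa\Gamma x$ with $\kappa\ge2$, replace $\Gamma$ by $\Gamma+\Gamma xx^\top\Gamma$.

In a basis of generalized eigenvectors, this operation doubles one diagonal entry of $\Gamma$. It therefore doubles $\det\Gamma$, subtracts $xx^\top/2$ from $\Gamma^{-1}$, and preserves $\Gamma\preceq\Sigma$. When the loop ends,

$$\Gamma_h^\ell\preceq\Sigma^\ell_{k,h}\preceq2\Gamma_h^\ell.\tag{2}$$

Write $\hat V_h=\max_a\hat Q_h$ and $\check V_h=\max_a\check Q_h$, both zero at step $H+1$, and let $e_h=2\min_\ell\|\phi\|_{(\Gamma_h^\ell)^{-1}}$. If $k=1$ or some $\Gamma_h^\ell$ changed, perform a *refresh*. For $h=H,\dots,1$, find $w^+\in\mathcal C_{k,h}(\hat V_{h+1})$ and $w^-\in\mathcal C_{k,h}(\check V_{h+1})$, and set

$$\hat Q_h\leftarrow\min\{\hat Q_h,[\langle\phi,w^+\rangle+e_h]_H\},\qquad\check Q_h\leftarrow\max\{\check Q_h,[\langle\phi,w^-\rangle-e_h]_H\}.$$

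The vectors $w^\pm$ are found by the ellipsoid method. It is run long enough to succeed whenever the set contains a ball of radius $1/(4\sqrt K)$, and it returns $0$ on failure. The functions in force in episode $k$ receive the subscript $k$, and $\mathcal V_{k,h}=\{\hat V_{k,h},\check V_{k,h}\}$.

> **Algorithm 1: MW-LSVI.** For $k=1,2,\dots$:
>
> 1. Obtain $\hat Q_{k,h}$ and $\mathcal V_{k,h}$ from the planner.
> 2. Run the policy $\pi_{k,h}(s)\in\arg\max_a\hat Q_{k,h}(s,a)$.
> 3. For each $(h,\ell)$ with $b^\ell_{k,h}(s_{k,h},a_{k,h})>\alpha_\ell$, accept episode $k$ with weight $\omega^\ell_{k,h}=\sigma^\ell_{k,h}(s_{k,h},a_{k,h})^{-2}$.

## 4 Analysis

We state the upper and lower bounds and then prove the upper bound. The supporting lemmas are proved in Appendix A, and the lower bound in Appendix B.

### 4.1 Main Results

**Theorem 4.1.** *Fix $\delta\in(0,1)$, a linear MDP and an adversary with budget $C$.*

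*(i) With Planner I, with probability at least $1-\delta$, simultaneously for all $K$,*

$$\mathrm{Reg}_K\lesssim\frac{dH^3\iota\,\big(d\iota+\log(1/\delta)\big)}{\Delta}+CdH\iota.$$

*(ii) Fix $K$. With Planner II, the algorithm uses $\mathrm{poly}(d,H,|\mathcal A|,K)$ arithmetic operations and $d\times d$ eigendecompositions. With probability at least $1-\delta$,*

$$\mathrm{Reg}_K\lesssim\frac{dH^3\iota\,\big(d\iota+\log(1/\delta)\big)}{\Delta}+CdH\iota+d^3H^4\iota^2\log(2dHK).$$

**Remark 4.1.** If only an upper bound $\hat C\ge C$ is known, the theorem applies with $\hat C$ in place of $C$. Since every gap is at most $2H$, part (i) also improves the bound of Zhao et al. (2025) when $\mathrm{gap}_{\min}>1$.

Taking $\delta=1/(2HK)$ and using $\mathrm{Reg}_K\le2HK$ gives the following.

**Corollary 4.1.** *With Planner I,*

$$\mathbb E[\mathrm{Reg}_K]\lesssim\frac{dH^3\iota\,(d\iota+\log K)}{\Delta}+CdH\iota.$$

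*With Planner II, the same holds with the additional term $d^3H^4\iota^2\log(2dHK)$.*

Both bounds are linear in $\log K$, which answers the question of Zhao et al. (2025).

**Theorem 4.2.** *Let $d\ge20$, $H\ge17$, $\Delta\in(0,1]$, $C\ge0$ and $K\ge(dH/\Delta)^9+dC/\Delta$. For every algorithm, even one that knows these parameters, there are a linear MDP with a fixed initial state and $\mathrm{gap}_{\min}\ge\Delta$, and an adversary with budget $C$, such that*

$$\mathbb E[\mathrm{Reg}_K]\gtrsim\frac{dH^3(d+\log K)}{\Delta}+CdH.$$

**Remark 4.2.** The first bound of Corollary 4.1 is therefore optimal up to a factor $O(\iota^2)$, which does not depend on $K$ or $C$. The same holds for Theorem 4.1(i) when $\delta$ is small. Indeed, a bound $R$ that holds with probability $1-\delta$ gives expected regret at most $R+2H$ at $K=\lfloor1/\delta\rfloor$.

### 4.2 Proof of Theorem 4.1

The acceptance rule bounds the information collected by each level, uniformly in $K$, $\delta$ and $C$.

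**Lemma 4.1.** *For all $k,h,\ell$, we have $(b^\ell_{k,h}/\sigma^\ell_{k,h})^2\le\sqrt d/\beta_\ell\le1$ everywhere. With sums over $i\in I^\ell_{k,h}$,*

$$\sum_i\omega^\ell_{i,h}\le\alpha_\ell^{-9},\qquad\log\det(\Sigma^\ell_{k,h}/\lambda)\le14d\iota_\ell,\qquad\sum_i\omega^\ell_{i,h}\,b^\ell_{i,h}(s_{i,h},a_{i,h})^2\le28d\iota_\ell.$$

The next lemma explains the choice of $D_\ell$.

**Lemma 4.2.** *For each planner, a deterministic class $\mathcal V$ of functions $\mathcal S\to[-H,H]$ contains every $\mathcal V_{k,h}$. For each level $\ell$, this class has an $\alpha_\ell^8$-net in supremum norm of log-cardinality $O(d\iota_\ell)$ for Planner I and $O(d^2H\iota_L\iota_\ell)$ for Planner II. The constants do not depend on $c_0$.*

Both planners then satisfy the same inequalities. Let $W_{k,h}=\hat V_{k,h}-\check V_{k,h}$.

**Lemma 4.3.** *With probability at least $1-\delta/2$, the following hold for all $k,h,\ell$.*

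*(a) $\check V_{k,h}\le V_h^*\le\hat V_{k,h}$.*

*(b) For every $s$, with $a=\pi_{k,h}(s)$,*

$$\hat V_{k,h}(s)\le\big(r_h+\mathbb P_h\hat V_{k,h+1}+6b^\ell_{k,h}\big)(s,a),$$

$$\check V_{k,h}(s)\ge\big(r_h+\mathbb P_h\check V_{k,h+1}-6b^\ell_{k,h}\big)(s,a).$$

*(c) $(\sigma^\ell_{k,h})^2\lesssim\beta_\ell(1+\mathbb V_hV^*_{h+1})+D_\ell\,\mathbb P_hW_{k,h+1}^2+(D_\ell H+C)\,b^\ell_{k,h}$.*

The main step bounds the regret of a single episode by a multiple of the information it is expected to collect. Let $\mathbb E_k$ condition on the history through $s_{k,1}$. For $\epsilon\in(0,1]$, let $\tau$ be the first step $h$ with $(V_h^*-V_h^{\pi_k})(s_{k,h})\ge\epsilon$, or $H+1$ if there is none. Define

$$Y_k(\epsilon)=\mathbb E_k\big[(V^*_\tau-V_\tau^{\pi_k})(s_{k,\tau})\big],\qquad Z_k^\ell=\sum_{h=1}^H\mathbb 1\{b^\ell_{k,h}>\alpha_\ell\}\Big(\frac{b^\ell_{k,h}}{\sigma^\ell_{k,h}}\Big)^2,$$

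where the summands are evaluated at $(s_{k,h},a_{k,h})$. Related stopping arguments appear in Dann et al. (2021) and Zhang, Zheng, and Xue (2026).

**Lemma 4.4.** *Suppose that (a)–(c) hold in episode $k$ and that $\alpha_\ell\le\epsilon/(12H)$. Then*

$$Y_k(\epsilon)\lesssim A\,\mathbb E_k[Z_k^\ell],\qquad\text{where }A=\beta_\ell H^2/\epsilon+D_\ell H^2+C.$$

*Proof.* Whether (a)–(c) hold in episode $k$ is determined before it starts, so this assumption does not affect the law of its trajectory. Drop $k$ and $\ell$, and evaluate functions along the trajectory. Let

$$p=\mathbb E\,\mathbb 1\{\tau\le H\},\qquad B=\mathbb E\sum_{h\ge\tau}b_h,\qquad G_h(s)=\mathbb E^{\pi}\Big[\sum_{j\ge h}b_j\,\Big|\,s_h=s\Big].$$

Unrolling (b) and using (a) gives $V_h^*-V_h^\pi\le6G_h$ and $0\le W_h\le12G_h$. Since $\tau$ is a stopping time, the Markov property and the performance difference identity give

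$$\epsilon p\le Y=\mathbb E\sum_{h\ge\tau}\mathrm{gap}_h\le6B.\tag{3}$$

Next, $V_h^*(s_h)-\mathbb P_hV^*_{h+1}=r_h+\mathrm{gap}_h$. Shifting the summation index and using $V^*_{H+1}=0$, we get

$$\begin{aligned}
\mathbb E\sum_{h\ge\tau}\mathbb V_hV^*_{h+1}
&=\mathbb E\sum_{h\ge\tau}\big[V^*_{h+1}(s_{h+1})^2-(\mathbb P_hV^*_{h+1})^2\big]\\
&\le\mathbb E\sum_{h\ge\tau}\big[V_h^*(s_h)^2-(\mathbb P_hV^*_{h+1})^2\big]\\
&\le2H\,\mathbb E\sum_{h\ge\tau}(1+\mathrm{gap}_h)\le2H^2p+2HY.
\end{aligned}$$

Since $W_h\le2H$, we also have

$$\mathbb E\sum_{h\ge\tau}\mathbb P_hW_{h+1}^2\le24H\,\mathbb E\sum_{h\ge\tau}\sum_{j>h}b_j\le24H^2B.$$

Together with (c) and (3), these bounds give $\mathbb E\sum_{h\ge\tau}\sigma_h^2\lesssim AB$.

By (3), the steps with $b_h\le\alpha_\ell$ contribute at most $Hp\alpha_\ell\le B/2$ to $B$. Applying Cauchy–Schwarz to the other steps yields

$$\frac B2\le\Big(\mathbb E[Z]\cdot\mathbb E\sum_{h\ge\tau}\sigma_h^2\Big)^{1/2}\lesssim\sqrt{AB\,\mathbb E[Z]}.$$

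As $B$ is finite, $B\lesssim A\,\mathbb E[Z]$. Now apply (3). ∎

*Proof of Theorem 4.1.* By Lemma 4.1,

$$0\le Z_k^\ell\le M_\ell:=H\sqrt d/\beta_\ell,\qquad\sum_kZ_k^\ell\le28dH\iota_\ell.$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le n}(\tfrac12\mathbb E_kZ_k^\ell-Z_k^\ell)/M_\ell\big)$ is a supermartingale. Ville's inequality shows that, with probability at least $1-e^{-\beta_\ell}$,

$$\sum_k\mathbb E_kZ_k^\ell\le56dH\iota_\ell+2M_\ell\beta_\ell\le58dH\iota_\ell.\tag{4}$$

We have $\sum_\ell e^{-\beta_\ell}\le\delta\sum_\ell\alpha_\ell\le\delta/2$. Hence, with probability at least $1-\delta$, the event of Lemma 4.3 holds and (4) holds for every level. We work on this event.

Take $\epsilon\in(0,1]$, with $\epsilon\ge1/K$ in the case of Planner II. The least $\ell$ with $\alpha_\ell\le\epsilon/(12H)$ satisfies $\ell\le L$ and $\iota_\ell\lesssim\log(2dH/\epsilon)$. For Planner II, we also have $\iota_L\lesssim\log(2dHK)$. Lemma 4.4 and (4) give

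$$\sum_kY_k(\epsilon)\lesssim dH\iota_\ell\big(\beta_\ell H^2/\epsilon+D_\ell H^2+C\big)\lesssim F(\epsilon),\tag{5}$$

where $F(\epsilon)$ is the claimed bound with $\Delta$ replaced by $\epsilon$, including inside $\iota$.

Set $\epsilon=\Delta$. At every step $h<\tau$,

$$\mathrm{gap}_h(s_{k,h},a_{k,h})\le(V_h^*-V_h^{\pi_k})(s_{k,h})<\mathrm{gap}_{\min},$$

so this gap is zero. The regret of episode $k$ equals $\mathbb E_k\sum_h\mathrm{gap}_h$, and therefore equals $Y_k(\Delta)$. Thus (5) proves (i), and it proves the bound in (ii) when $\Delta\ge1/K$.

If $\Delta<1/K$ in (ii), take $\epsilon=1/K$. Any episode with regret at least $\epsilon$ has $\tau=1$. Hence

$$\mathrm{Reg}_K\le1+\sum_kY_k(1/K)\lesssim F(1/K)\le F(\Delta).$$

Finally, Planner II makes $O(dH\iota_L)$ rank-one updates and refreshes, by Lemma 4.1. Each refresh solves $2H$ feasibility problems over $L+1$ ellipsoids. The suprema in (1) range over two functions. This proves the computational claim. ∎

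**Discussion of the Dependence on $K$.** Zhao et al. (2025) trace their second logarithm to the radius of the Bernstein confidence set. Here the dimension and confidence terms add in $\beta_\ell$, and the acceptance rule makes the dimension term independent of $K$. The deviation in (4) contributes no further $\log(1/\delta)$, because the increments $Z_k^\ell$ scale as $1/\beta_\ell$.

## 5 Conclusion

For gaps at most one and large $K$, the minimax expected regret of linear MDPs with corrupted rewards is $dH^3(d+\log K)/\Delta+CdH$, up to a factor $O(\log^2(2dH/\Delta))$. With high probability, the regret stays bounded over infinitely many episodes. We leave open the exact power of $\log(2dH/\Delta)$, the optimal rate for gaps much larger than one, and whether a polynomial-time algorithm can avoid the additive term in Theorem 4.1(ii).

## Appendix A: Proofs of the Supporting Lemmas

When $(h,\ell)$ is fixed, we drop these indices, except in $\iota_\ell$. We write $b_i,\sigma_i$ for the values of $b^\ell_{i,h},\sigma^\ell_{i,h}$ at $(s_{i,h},a_{i,h})$, and set $\omega_i=0$ for rejected episodes. Note that $\alpha\le1/(4d^2H^2)$ and $1/\lambda\le\alpha^{-4}$.

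We use the standard fact that any subset of a ball of radius $R$ in $\mathbb R^p$ has a $\rho$-net consisting of at most $(1+2R/\rho)^p$ of its own points.

### A.1 Proof of Lemma 4.1

We have $b\le\lambda^{-1/2}=16\sqrt dH$ and $\sigma^2\ge2^{16}\beta Hb$. These give the first claim.

Let $T=\sum_{i<k}\omega_i$. Since $\omega_ib_i^2\le1$, the matrix determinant lemma and the AM–GM inequality give

$$\alpha^2T\le\sum_{i<k}\omega_ib_i^2\le2\sum_{i<k}\log(1+\omega_ib_i^2)=2\log\det(\Sigma_k/\lambda)\le2d\log\Big(1+\frac T{d\lambda}\Big).$$

Using $\log(1+y)\le\sqrt y$, we obtain $T\le4d/(\lambda\alpha^4)\le\alpha^{-9}$. Consequently $\log(1+T/(d\lambda))\le\log(1+\alpha^{-13})\le14\iota_\ell$, which gives the other two claims. ∎

### A.2 Proof of Lemma 4.2

For Planner I, $V_h^{\mathbf w}$ is a 1-Lipschitz function of $w_h\in\mathcal B$, so a net of $\mathcal B$ suffices.

For Planner II, fix $h$. By Lemma 4.1, level $j$ makes at most $21d\iota_j$ rank-one updates at this step. Since $\iota_j=2^{j-L}\iota_L$, the total number of refreshes is at most $J=1+42dH\iota_L$.

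The function $\hat V_{k,h}$ is determined by a chronological list with two kinds of entries:

- a refresh, with its vector $w^+\in\mathcal B$;
- a rank-one update at some level $j$, with its vector $x$.

Let $X_j$ be the matrix whose columns are the level-$j$ vectors. At any time, $(\Gamma_h^j)^{-1}=\lambda^{-1}I-\frac12X'X'^\top$, where $X'$ is an initial block of columns of $X_j$. Hence $\|X_j\|_{\rm op}\le\sqrt{2/\lambda}$ and $\|X_j\|_F\le\sqrt{2d/\lambda}$. The same description applies to $\check V_{k,h}$, with $w^-$. Let $\mathcal V$ consist of zero and all functions described by lists satisfying these count and norm bounds.

First count the sequences of entry types. Encode a refresh as $0$, and a level-$j$ update as $L-j+1$ ones followed by $0$. This code is prefix-free, and a whole list uses at most

$$J+\sum_{j\le L}21d\iota_j(L-j+2)=O(dH\iota_L)$$

bits. So there are $e^{O(dH\iota_L)}$ type sequences.

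Now fix a type sequence. Suppose that two lists have corresponding refresh vectors within $\rho$ in Euclidean norm, and corresponding matrices $X_j$ within $\rho$ in Frobenius norm. Their inverse matrices then differ by at most $\rho\sqrt{2/\lambda}$ in operator norm. Minima, maxima and clipping are nonexpansive, so the two value functions differ by at most

$$\rho+2\big(\rho\sqrt{2/\lambda}\big)^{1/2}.$$

For $\rho=\alpha_\ell^{22}$, this is at most $\alpha_\ell^8$. The vectors and matrices lie in balls of radius $\alpha_\ell^{-3}$ and have $O(d^2H\iota_L)$ coordinates in total. Taking a product of nets proves the lemma. ∎

### A.3 A Bernstein Inequality

Self-normalized Bernstein bounds in which the dimension and confidence terms add are known (Ziemann 2024; Akhavan et al. 2025). We prove the form needed for our weights. Fix $(h,\ell)$, and let $\mathcal G_i$ be generated by everything up to and including $a_{i,h}$.

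**Lemma A.1.** *Let $\xi_i$ be $\mathcal G_{i+1}$-measurable and let $\nu_i\ge0$ be $\mathcal G_i$-measurable. Suppose that*

$$\mathbb E[e^{t\xi_i}\mid\mathcal G_i]\le e^{t^2\nu_i}\qquad\text{for }|t|\le1/(4H).$$

*For $y>0$, let $\chi_i=\mathbb 1\{\sigma_i^2\ge2^{12}y(\nu_i+Hb_i)\}$. With probability at least $1-e^{-y+O(d\iota_\ell)}$,*

$$\Big\|\sum_{i<k}\chi_i\omega_i\phi_i\xi_i\Big\|_{\Sigma_k^{-1}}\le\frac18\qquad\text{for all }k.$$

*Proof.* Take an $\alpha^6$-net of the ball of radius $\lambda^{-1/2}$, with $e^{O(d\iota_\ell)}$ points. For $z$ in this net, define the $\mathcal G_i$-measurable coefficient

$$\zeta_i=\chi_i\,\mathbb 1\{\|z\|_{\Sigma_{i+1}}\le2\}\,\omega_i\langle z,\phi_i\rangle.$$

Put $t=32y$. Then $|t\zeta_i|\le64y\chi_i\omega_ib_i\le1/(4H)$. Since the matrices $\Sigma_i$ increase,

$$t^2\sum_i\zeta_i^2\nu_i\le\frac y4\sum_i\mathbb 1\{\|z\|_{\Sigma_{i+1}}\le2\}\,\omega_i\langle z,\phi_i\rangle^2\le y.$$

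Apply Ville's inequality to the supermartingale $\exp\sum_{i<k}(t\zeta_i\xi_i-t^2\zeta_i^2\nu_i)$. With probability at least $1-e^{-y}$, we get $\sum_{i<k}\zeta_i\xi_i\le2y/t=1/16$ for all $k$. Take a union bound over the net.

Let $S\ne0$ be the sum in the statement, and let $z^*=\Sigma_k^{-1}S/\|S\|_{\Sigma_k^{-1}}$. Then $\|z^*\|_{\Sigma_k}=1$, so $z^*$ lies in the ball. Lemma 4.1 gives $\Sigma_k\preceq\alpha^{-10}I$. Hence some net point $z$ satisfies $\|z-z^*\|_{\Sigma_k}\le1/2$. For this point, $\|z\|_{\Sigma_{i+1}}\le2$ for all $i<k$. Therefore

$$\tfrac12\|S\|_{\Sigma_k^{-1}}\le\langle z,S\rangle=\sum_{i<k}\zeta_i\xi_i\le\tfrac1{16}.\qquad∎$$

### A.4 Proof of Lemma 4.3

We split each regression target into a fixed part and a remainder, as in Azar, Osband, and Munos (2017) and He et al. (2023). Zhao et al. (2026) also apply this splitting to the second moment, within an induction like the one below.

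**Step 1: The concentration event.** Fix $(h,\ell)$ and write $V^*=V^*_{h+1}$. Define

$$P_ig=(\mathbb P_hg)(s_{i,h},a_{i,h}),\qquad\xi_i(g)=g(s_{i,h+1})-P_ig,$$

$$v_i=(\mathbb V_hV^*)(s_{i,h},a_{i,h}),\qquad u_i=\sup_{V,V'\in\mathcal V_{i,h+1}}P_i(V-V')^2.$$

Let $\mathcal N$ be the net of Lemma 4.2 with $V^*$ added. Apply Lemma A.1 to the following sequences:

- $\eta_{i,h}$, with $\nu_i=1$ and $y=\beta$;
- $\xi_i(V^*)$ and $\xi_i((V^*)^2/(2H))$, with $\nu_i=v_i$ and $y=\beta$;
- $\xi_i(\psi)$, with $\nu_i=P_i\psi^2$ and $y=D$, for all $V,V'\in\mathcal N$ and

$$\psi\in\Big\{V-V^*,\ \frac{V^2-(V^*)^2}{2H},\ \frac{(V-V')^2}{2H}\Big\}.\tag{6}$$

The first sequence satisfies the moment condition by assumption. The others are centered and bounded by $4H$, so they satisfy it because $e^x\le1+x+x^2$ for $|x|\le1$. For $(V^*)^2/(2H)$ we also use that $x\mapsto x^2/(2H)$ is 1-Lipschitz on $[-H,H]$, and so does not increase variance.

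By Lemma 4.2, the total failure probability is at most $\delta\alpha_\ell$ when $c_0$ is large enough. Summing over $(h,\ell)$ gives at most $\delta H\sum_\ell\alpha_\ell\le\delta/2$. The rest of the proof is deterministic on the complementary event.

**Step 2: Accuracy of the regressions.** Call an accepted sample $i$ *valid* if

$$\sigma_i^2\ge2^{12}\max\{\beta(1+v_i+Hb_i),\ D(u_i+5Hb_i)\}.\tag{7}$$

Call a set $\mathcal U\subseteq\mathcal V\cup\{V^*\}$ *admissible at $(k,h)$* if it contains $V^*$ and $P_i(V-V')^2\le u_i$ for all $V,V'\in\mathcal U$ and $i<k$.

Suppose that all samples accepted before episode $k$ are valid and that $\mathcal U$ is admissible. We claim that, for $V,V'\in\mathcal U$,

$$\|\hat w_k(V)-w_h(V)\|_{\Sigma_k}\le3/4,\tag{8}$$

$$|\hat{\mathbb P}_kg-\mathbb P_hg|\le b^\ell_{k,h}\qquad\text{for }g\in\Big\{V,\ \frac{V^2}{2H},\ \frac{(V-V')^2}{2H}\Big\}.\tag{9}$$

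Write $g=g^*+\psi$, where $g^*$ is respectively $V^*$, $(V^*)^2/(2H)$ or $0$, and $\psi$ has the corresponding form in (6). Then $|\psi|$ is bounded by $|V-V^*|$ or by $|V-V'|$, so $P_i\psi^2\le u_i$.

Replacing $V,V'$ by nearest points of $\mathcal N$ gives $\tilde\psi$ with $\|\psi-\tilde\psi\|_\infty\le4\alpha^8\le\alpha$. Both functions are bounded by $2H$, and accepted samples have $b_i>\alpha$. Thus $P_i\tilde\psi^2\le u_i+4Hb_i$. By (7), the indicators $\chi_i$ attached to $\eta$, $g^*$ and $\tilde\psi$ equal one on every accepted sample $i<k$.

The error $\hat{\mathbb P}_kg-\mathbb P_hg$ equals $\phi^\top\Sigma_k^{-1}E$, where

$$E=-\lambda\int g\,d\mu_h+\sum_{i<k}\omega_i\phi_i\xi_i(g^*)+\sum_{i<k}\omega_i\phi_i\xi_i(\tilde\psi)+\sum_{i<k}\omega_i\phi_i\xi_i(\psi-\tilde\psi).$$

Each of these four terms has $\Sigma_k^{-1}$-norm at most $1/8$. For the first, the norm is at most $\sqrt\lambda\cdot2\sqrt dH=1/8$. The next two are covered by Step 1. For the last, the inequality $\|\sum_i\omega_i\phi_iz_i\|^2_{\Sigma_k^{-1}}\le\sum_i\omega_iz_i^2$ and Lemma 4.1 give the bound $8\alpha^8\alpha^{-9/2}\le1/8$. This proves (9).

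The vector $\Sigma_k(\hat w_k(V)-w_h(V))$ consists of the same four terms with $g=V$, a reward noise term and a corruption term. The noise term has norm at most $1/8$ by Step 1. The corruption term vanishes if $C=0$. Otherwise, (1) gives

$$\Big\|\sum_{i<k}\omega_i\phi_ic_{i,h}\Big\|_{\Sigma_k^{-1}}\le\sum_{i<k}\omega_ib_i|c_{i,h}|\le\sum_{i<k}\frac{|c_{i,h}|}{8C}\le\frac18.$$

Adding the six bounds proves (8).

**Step 3: The planners.** We now use induction on $k$. Assume that all samples accepted before episode $k$ are valid, at every step and level, and that (a)–(c) hold in earlier episodes. We prove (a) and (b) in episode $k$, and show that $\mathcal V_{k,h+1}\cup\{V^*_{h+1}\}$ is admissible at $(k,h)$.

*Planner I.* The singleton $\{V^*_{h+1}\}$ is always admissible. By (8), the tuple $(w_h(V^*_{h+1}))_h$ satisfies all constraints through episode $k$, so it belongs to $\mathcal W_k$. Thus $V_h^*\in\mathcal V_{k,h}$, which gives (a). The sets $\mathcal V_{k,h+1}$ decrease in $k$, which gives admissibility.

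For $\mathbf w\in\mathcal W_k$, (8) now implies

$$|\langle\phi,w_h\rangle-r_h-\mathbb P_hV^{\mathbf w}_{h+1}|\le2b^\ell_{k,h}.$$

So $\langle\phi,w_h\rangle$ lies between $r_h+\mathbb P_h\check V_{k,h+1}-2b^\ell_{k,h}$ and $r_h+\mathbb P_h\hat V_{k,h+1}+2b^\ell_{k,h}$. This interval contains $Q_h^*\in[-H,H]$, so it also contains the clipped value $Q_h^{\mathbf w}$. For $a=\pi_{k,h}(s)$, we have $\hat V_{k,h}(s)=\max_{\mathbf w}Q_h^{\mathbf w}(s,a)$ and $\check V_{k,h}(s)\ge\min_{\mathbf w}Q_h^{\mathbf w}(s,a)$. This proves (b).

*Planner II.* Use backward induction on $h$, starting from the zero functions at step $H+1$. Suppose that (a) holds at $(k,h+1)$. By monotonicity of the updates, $\hat V_{k,h+1}$, $\check V_{k,h+1}$ and $V^*_{h+1}$ all lie between $\check V_{i,h+1}$ and $\hat V_{i,h+1}$ for every $i<k$. This gives admissibility.

Suppose that episode $k$ has a refresh, and let $V\in\mathcal V_{k,h+1}$. The weights are at most one, so $\Sigma^\ell_{k,h}\preceq KI$. By (8), $\mathcal C_{k,h}(V)$ contains the ball of radius $1/(4\sqrt K)$ about $w_h(V)$, so the ellipsoid method succeeds. By (8) and (2), the vector $w$ it returns satisfies

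$$|\langle\phi,w\rangle-r_h-\mathbb P_hV|\le2\min_\ell b^\ell_{k,h}\le e_h.$$

Since $Q_h^*\in[-H,H]$, it follows that

$$Q_h^*\le[\langle\phi,w^+\rangle+e_h]_H\le r_h+\mathbb P_h\hat V_{k,h+1}+2e_h,$$

$$Q_h^*\ge[\langle\phi,w^-\rangle-e_h]_H\ge r_h+\mathbb P_h\check V_{k,h+1}-2e_h.$$

The left inequalities preserve $\check Q_h\le Q_h^*\le\hat Q_h$, which gives (a). Without a refresh, the value functions and $e_h$ are those of the latest refresh, so (a) and these inequalities remain true. In either case, (2) gives $2e_h\le4\sqrt2\,b^\ell_{k,h}\le6b^\ell_{k,h}$, and (b) follows.

**Step 4: The new weights.** Define the functions $v=\mathbb V_hV^*$ and $u=\sup_{V,V'\in\mathcal V_{k,h+1}}\mathbb P_h(V-V')^2$. For either planner and every $V\in\mathcal V_{k,h+1}$, Step 3 gives

$$\mathbb P_h(V-V^*)^2\le u\le\mathbb P_hW^2_{k,h+1}.$$

Hence $v\le2\mathbb V_hV+2u$ and $\mathbb V_hV\le2v+2u$. By (9),

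$$|\hat u-u|\le2Hb,\qquad\big|\hat{\mathbb P}V^2-[\hat{\mathbb P}V]_H^2-\mathbb V_hV\big|\le4Hb.$$

It follows that $v\le2\hat v+2\hat u+12Hb$ and $u\le\hat u+2Hb$. With (1) and $D\ge\beta$, these prove (7) for every sample accepted in episode $k$.

It also follows that $\hat v\le2v+2u+4Hb$ and $\hat u\le u+2Hb$. Substituting in (1) proves (c) and completes the induction. ∎

## Appendix B: Proof of Theorem 4.2

We give a separate family of instances for each of the three terms. This suffices because the largest term is at least one third of their sum.

### B.1 Two Bandit Lower Bounds

Consider bandits whose arms are unit vectors $a\in\mathbb R^m$ and whose rewards are Bernoulli with mean $\frac12+\langle a,v\rangle$.

**Lemma B.1.** *Let $m\ge16$, $0<\gamma\le1/8$ and $T\ge(m/\gamma^2)^4$. For each of the bounds*

$$\text{(i) }\ \Omega(m^2/\gamma),\qquad\text{(ii) }\ \Omega(m\log T/\gamma),$$

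*there are a finite arm set and a prior on $v$ under which every algorithm has at least that Bayes regret in $T$ rounds. Every instance in the support has $\|v\|_2^2\le5\gamma^2$, and all its positive gaps are at least $\gamma$.*

Part (i) uses well-separated arms, as in Lattimore, Szepesvári, and Weisz (2020). It bounds information by the regret of a sequential predictor, in the spirit of Yang and Barron (1999). Part (ii) is the usual change-of-measure argument (Lattimore and Szepesvári 2020).

*Proof.* It suffices to consider deterministic algorithms.

(i) Fix a point of $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of this cube has inner product above $1/2$ with it. Greedy selection therefore gives a set $\mathcal X$ with $|\mathcal X|\ge e^{m/8}$ and pairwise inner products at most $1/2$. Use $\mathcal X$ as the arm set and take $v=2\gamma a^*$, with $a^*$ uniform on $\mathcal X$. Every arm other than $a^*$ has gap at least $\gamma$.

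Consider the first $T_1=\lfloor(m/(128\gamma))^2\rfloor$ rounds, and note that $1\le T_1\le T$. On the ball $\|v\|_2\le2\gamma$, all means lie in $[1/4,3/4]$. So the negative log-likelihood of one observation is convex and 4-Lipschitz in $v$.

For convex $G$-Lipschitz losses on a ball of radius $R$, projected online gradient descent started at the center, with step size $R/(G\sqrt{T_1})$, has regret at most $RG\sqrt{T_1}$ on every sequence (Zinkevich 2003). Here this is $8\gamma\sqrt{T_1}\le m/16$.

Let $\hat v_t$ be its iterates, which depend only on the observations before round $t$. Let $Q$ be the law of the transcript when reward $t$ is Bernoulli with mean $\frac12+\langle a_t,\hat v_t\rangle$. Let $P_a$ be the law when $a^*=a$. The regret bound says that $P_a\le e^{m/16}Q$ on every transcript.

Let $E_a$ be the event that arm $a$ is played more than $T_1/2$ times in these rounds. These events are disjoint, so

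$$\frac1{|\mathcal X|}\sum_aP_a(E_a)\le\frac{e^{m/16}}{|\mathcal X|}\le e^{-m/16}\le\frac12.$$

The Bayes regret is therefore at least $\gamma T_1/4\gtrsim m^2/\gamma$.

(ii) Use the standard basis $\mathbf e_1,\dots,\mathbf e_m$ as arms. Give prior mass $1/2$ to $v^1=\gamma\mathbf e_1$, and divide the rest equally among $v^i=\gamma\mathbf e_1+2\gamma\mathbf e_i$ for $i\ge2$. Let $R_i$ be the regret under $v^i$, let $\bar R$ be the Bayes regret, and let $N_i$ count the plays of arm $i$.

The KL divergence from the transcript law under $v^1$ to that under $v^i$ is

$$-\tfrac12\log(1-16\gamma^2)\,\mathbb E_1N_i\le11\gamma^2\,\mathbb E_1N_i.$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. With $E=\{N_1\le T/2\}$, it gives

$$R_1+R_i\ge\frac{\gamma T}4\exp(-11\gamma^2\,\mathbb E_1N_i).$$

Average over $i\ge2$, and use Jensen's inequality together with $\gamma\sum_{i\ge2}\mathbb E_1N_i=R_1\le2\bar R$. This yields

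$$\bar R\ge\frac{\gamma T}8\exp\Big(-\frac{22\gamma\bar R}{m-1}\Big).$$

Thus either $\bar R\ge(m-1)\log T/(44\gamma)$, or

$$\bar R\ge\frac{\gamma\sqrt T}8\ge\frac{mT^{1/4}}{8\gamma}\ge\frac{m\log T}{32\gamma}.\qquad∎$$

### B.2 The Two Gap Terms

Let $m=d-4$, $n=\lfloor(H-1)/2\rfloor\ge8$, $\gamma=\Delta/n$ and $T=\lfloor K/n\rfloor$. The assumption on $K$ gives $T\ge K/H\ge\max\{(m/\gamma^2)^4,\sqrt K\}$, so Lemma B.1 applies.

Fix either of its families. Draw $v_2,\dots,v_{n+1}$ independently from the prior, and set all other $v_h$ to zero. We embed these bandits using a waiting state, as in Domingues et al. (2021), except that here the environment decides when the waiting ends.

The states are $s_{\rm w},s_{\rm d},s_+,s_-$, and the actions are the arms. Every episode starts at $s_{\rm w}$.

- At step $h\le n$, state $s_{\rm w}$ moves to $s_{\rm d}$ with probability $1/(n-h+1)$, regardless of the action. In all other cases it stays in place.
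- At step $h$, action $a$ moves $s_{\rm d}$ to $s_\pm$ with probability $\frac12\pm\langle a,v_h\rangle$.
- The states $s_\pm$ are absorbing.
- The reward is one at $s_+$ during the last $n$ steps, and zero otherwise. There is no noise or corruption.

Let $\mathbf f_{\rm w},\mathbf f_{\rm d},\mathbf f_+,\mathbf f_-$ be the standard basis of $\mathbb R^4$. Use the following features in $\mathbb R^4\oplus\mathbb R^m$:

$$\phi(s_{\rm w},a)=\mathbf f_{\rm w},\qquad\phi(s_\pm,a)=\mathbf f_\pm,\qquad\phi(s_{\rm d},a)=(\mathbf f_{\rm d}+a)/\sqrt2.$$

Then $\theta_h\in\{0,\mathbf f_+\}$. Define $\mu_h$ by giving $\int g\,d\mu_h$ these coordinates:

- $(\mathbb P_hg)(s_{\rm w},\cdot)$ along $\mathbf f_{\rm w}$, and $g(s_\pm)$ along $\mathbf f_\pm$;
- $(g(s_+)+g(s_-))/\sqrt2$ along $\mathbf f_{\rm d}$;
- $\sqrt2\,(g(s_+)-g(s_-))\,v_h$ in $\mathbb R^m$.

For $\|g\|_\infty\le1$, the squared norm of this vector is at most $5+8\|v_h\|_2^2\le d$. So Definition 2.2 holds.

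Positive gaps occur only at $s_{\rm d}$ in steps $2,\dots,n+1$, which precede the last $n$ steps. These gaps are $n$ times the bandit gaps. Hence $\mathrm{gap}_{\min}\ge n\gamma=\Delta$.

Each episode visits $s_{\rm d}$ once, at a step that is uniform on $\{2,\dots,n+1\}$ and is not influenced by the actions or by $(v_h)_h$. Fix $h$ in this range. Condition on all $K$ visit steps and on $(v_j)_{j\ne h}$. The learner then induces a randomized bandit algorithm for $v_h$.

The number of rounds of this bandit is $\mathrm{Bin}(K,1/n)$. It is at least $T$ with probability at least $1/2$, since a binomial median is at least the floor of the mean. Expected regret is the expected sum of the gaps of the actions taken. Summing over $h$, the Bayes regret in the MDP is therefore at least $n^2/2$ times the bound of Lemma B.1. The two families give

$$\frac{n^2m^2}\gamma\gtrsim\frac{d^2H^3}\Delta\qquad\text{and}\qquad\frac{n^2m\log T}\gamma\gtrsim\frac{dH^3\log K}\Delta.$$

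### B.3 The Corruption Term

We apply the reward-hiding argument of Bogunovic et al. (2021) at every step. Take one state and $d$ actions, with $\phi(s,a)=\mathbf e_a$ and $\mu_h(\{s\})=(1,\dots,1)$. Let $\theta_h=\Delta\mathbf e_{a_h^*}$, where the actions $a_h^*$ are independent and uniform. There is no noise, and $\mathrm{gap}_{\min}=\Delta$.

Let $q=\lfloor C/\Delta\rfloor$. The adversary changes the reward to zero on the first $q$ plays of $a_h^*$ at step $h$. This costs at most $C$ at each step.

Fix $h$, the learner's random seed and $(a_j^*)_{j\ne h}$. Consider the first $T_2=\lfloor d(q+1)/2\rfloor\le K$ episodes of the run in which step $h$ always reports zero. At least $d/2$ actions are played at most $q$ times at step $h$ in this run.

If $a_h^*$ is one of these actions, the true run coincides with this run for $T_2$ episodes. The regret at step $h$ is then at least

$$\Delta(T_2-q)\ge\Delta(d/2-1)(q+1)\ge(d/2-1)C.$$

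This happens with probability at least $1/2$. Summing over $h$ gives Bayes regret at least $(d-2)HC/4$, which completes the proof of Theorem 4.2. ∎
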